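# Counting and Locating Hidden Submatrices That Touch

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ disjoint $k\times k$ submatrices, with consecutive rows and columns and mean $\lambda$, hidden in an $n\times n$ Gaussian matrix with $mk\le n$. We ask when they can be counted and located one by one if they are allowed to touch. Our answers are minimax, with $k$ and $\lambda$ known and with $m$ and $k$ growing as powers of $n$. Gaps that are too thin to be seen accumulate along a row of submatrices, so counting is polynomially harder than detection: its threshold is $\lambda=\sqrt{m\wedge k}/k$, up to logarithmic factors. When $m$ is polynomially larger than $k$ we find the sharp constant, which is given by the Ingster–Donoho–Jin boundary. We also determine the exponent of the optimal localization error, and show that almost exact and exact recovery have the sharp thresholds $\lambda^2k=2\log m$ and $\lambda^2k=4\log m$. All upper bounds are attained in polynomial time, with no separation assumption.

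## 1 Introduction

This paper asks when the submatrices hidden in a large Gaussian matrix can be told apart. We work in the consecutive model of Dadon, Huleihel and Bendory [DHB], an abstraction of particle picking in cryo-electron microscopy. There, $m$ disjoint $k\times k$ blocks of mean $\lambda$ are planted in standard Gaussian noise. Up to logarithmic factors, [DHB] place the thresholds for detection and correlated recovery at $\lambda=1/k$, and the threshold for exact recovery at $\lambda=1/\sqrt k$, for every $m$. Their efficient recovery guarantees assume that the blocks are well separated. An extension to adjacent blocks is sketched without proof.

Correlated recovery concerns the *union* of the blocks. A particle picker must do more: it must report how many particles there are and roughly where each one is. For touching blocks, these are different problems. Take a solid row of $m$ blocks, remove one, and spread the vacated space over $k$ gaps of width one. Almost all of the union is unchanged, but the count is different and most blocks have moved by a constant fraction of their side. How strong must the signal be to see this?

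To our knowledge, this question has not been studied. The guarantees of Mor Waknin and Shkolnisky [MS] for locating an unknown number of templates assume separation. The extension of [DHB] to inhomogeneous blocks [OJBH] concerns detection. The closest works on crowded objects are those of Roth, Painsky and Bendory [RPB] in one dimension and Anuk, Bendory and Painsky [ABP] in two. They compute the constrained maximum-likelihood estimator and evaluate it numerically. The gap statistic is used in [RPB] to estimate the count.

**Main contributions.** Table 1 lists the thresholds.

| Task | $\kappa\ge1$ | $1/3\le\kappa<1$ | $0<\kappa\le1/3$ |
|---|---|---|---|
| Counting; locating to within $o(k)$ | $(m\wedge k)/k$, up to logarithms | $\log(m/k)$ | $2(\sqrt{\log mk}-\sqrt{\log k})^2$ |
| Almost exact recovery | $2\log m$ | $2\log m$ | $2\log m$ |
| Exact recovery | $4\log m$ | $4\log m$ | $4\log m$ |

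*Table 1. Minimax thresholds for $\lambda^2k$, when $mk\le n$, $m$ is a power of $n$, and $k=m^{\kappa+o(1)}$. All entries but the first are sharp to a factor $1+o(1)$.*

For separated blocks, counting needs only $\lambda^2k\gtrsim(\log n)/k$. Contact therefore costs a factor of about $m\wedge k$. In contrast, it costs nothing for exact recovery, not even in the constant. When $m$ is polynomially larger than $k$, deciding whether there are $m$ or $m-1$ blocks requires the same order of signal as finding all of them exactly. Between the counting threshold and $2\log m$, we determine the exponent of the optimal localization error.

The main algorithm is a sweep that passes position information from each block to its neighbors and corrects it at the few gaps that stand out. It handles arbitrary two-dimensional packings, and it matches lower bounds that use a single row.

Several tools are borrowed. The lower bounds use the unpredictable paths of Benjamini, Pemantle and Peres [BPP], in the form given by Häggström and Mossel [HM]. Arias-Castro, Candès, Helgason and Zeitouni [ACHZ] applied these paths to minimax detection. We combine them with the truncated second moment method of sparse detection [Ing, DJ]. The sweep peels off blocks, as in [DHB], though in a different order. Our count of false alarms adapts the first moment bound for increasing subsequences [Ham]. The final refinement follows the "highest confidence first" principle [CB].

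**Notation.** Intervals of indices are integer intervals, $[n]=\{1,\dots,n\}$, and $a\wedge b=\min(a,b)$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. We use $\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$, and $\log\bar\Phi(z)\sim-z^2/2$ as $z\to\infty$. Distances between points are in the $\ell_\infty$ norm, and limits are as $n\to\infty$.

## 2 Problem Formulation

We index entries by $(x,y)$, where $x$ is the column and $y$ is the row. A *block* with *corner* $(x_Q,y_Q)$ is a set $Q=[x_Q,x_Q+k)\times[y_Q,y_Q+k)\subset[n]^2$. A *packing* $\mathsf K$ is a set of disjoint blocks, and its *support* $\mathsf S$ is their union. We observe
$$\mathsf X=\lambda\mathbb 1_{\mathsf S}+\mathsf Z,$$
where $\mathsf Z$ has independent standard normal entries. Let $\mathcal K_m$ and $\mathcal K_{\le m}$ be the sets of packings with exactly $m$ and at most $m$ blocks. As in [DHB], we assume $mk\le n$ throughout. Procedures know $k$, $\lambda$ and the upper bound $m$.

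### 2.1 The counting problem

**Definition 1 (Counting).** Counting is *possible* if some estimator returns $|\mathsf K|$ with probability tending to one, uniformly over $\mathcal K_{\le m}$. It *fails completely* if, for every test between $\mathcal K_{m-1}$ and $\mathcal K_m$, the two worst-case error probabilities sum to at least $1-o(1)$.

### 2.2 The localization problem

Here an estimator returns a list of at most $m$ points.

**Definition 2 (Localization).** An estimator achieves *$\Delta$-localization* if, with probability tending to one uniformly over $\mathcal K_{\le m}$, there is a bijection between its list and the corners that moves each point by at most $\Delta$. *Exact recovery* is the case $\Delta=0$. *Almost exact recovery* asks instead that all but $o(m)$ corners be on the list.

We say that $\Delta$-localization *fails completely* if for every estimator there is a packing in $\mathcal K_m$ for which the expected number of corners within distance $\Delta$ of the list is $o(m)$.

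Localization implies counting. Complete failure at $\Delta=0$ rules out almost exact recovery.

## 3 Main Results

### 3.1 The critical regime

We first assume that
$$\frac{\log m}{\log n}\to\gamma>0,\qquad \frac{\log k}{\log m}\to\kappa>0,\qquad \frac{\lambda^2k}{\log m}\to\rho\in(0,\infty).\tag{1}$$
The results are expressed through the continuous function
$$\psi(\rho)=\begin{cases}1-\rho,&\rho\le2/3,\\ (2-\rho)^2/(8\rho),&2/3\le\rho\le2,\\ 0,&\rho\ge2.\end{cases}$$

**Upper bounds.** The sweep has integer parameters $1\le g\le k/100$, $1\le h\le2g$ and $1\le w\le14g$, and a threshold $\tau$. To avoid boundary cases, we pad $\mathsf X$ with a margin of width $2k$ of independent standard normals.

The *cell* $(a,b)$, for $a,b\in g\mathbb Z$, is the set $[a,a+g)\times[b,b+g)$. We consider only cells that meet $[n]^2$. A cell is *bright* if the average of $\mathsf X$ over it is at least $\lambda/2$. Define
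$$I_b=[b+23g,\;b+k-23g),\qquad \mathsf T_b(c)=\sum_{(x,y)\in[c,c+h)\times I_b}(\lambda-\mathsf X_{xy}).$$
A large value of $\mathsf T_b(c)$ is evidence of a gap at column $c$.

> **Algorithm 1 (Sweep).** Visit the cells in nondecreasing order of $a+b$, stopping if $m$ points have been output. At each bright cell $(a,b)$ that has not been erased:
>
> 1. Let $c$ be the maximum of $a-7g$ and the numbers $\hat x'+k$, over earlier outputs $(\hat x',\hat y')$ with $\hat x'<a$ and $|\hat y'-b|<k-8g$.
> 2. Call $c'\in[a-7g,a+7g)$ an *alarm* if $\mathsf T_b(c')\ge\tau$. While $[c,c+w)$ contains an alarm, take the first one, $c'$, and set $c\leftarrow c'+1$. Then set $\hat x=c$.
> 3. Compute $\hat y$ in the same way, exchanging rows and columns, and output $(\hat x,\hat y)$.
> 4. Erase all cells that meet $[\hat x-g,\hat x+k+g)\times[\hat y-g,\hat y+k+g)$.

Step 1 places the new block against those already found. Step 2 advances it, but only on evidence found within $w$ columns. With prefix sums, the sweep takes $O(n^2)$ operations.

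For exact recovery we refine the output of a sweep with $h=1$. Index the outputs by $Q$, and write $\mathsf T_Q$ for the statistic $\mathsf T_b$ used for $Q$. Write $Q'\prec Q$ if $\hat x_{Q'}<\hat x_Q$ and $|\hat y_{Q'}-\hat y_Q|<k-2g$.

> **Algorithm 2 (Refinement).** Set $\mathrm{lo}_Q=\hat x_Q-w$ and $\mathrm{hi}_Q=\hat x_Q+w$. Repeat:
>
> 1. Raise the lower bounds and decrease the upper bounds as little as possible so that $\mathrm{lo}_Q\ge \mathrm{lo}_{Q'}+k$ and $\mathrm{hi}_{Q'}\le \mathrm{hi}_Q-k$ whenever $Q'\prec Q$.
> 2. Call $(Q,c)$ *open* if $\mathrm{lo}_Q\le c<\mathrm{hi}_Q$. If no pair is open, return the values $\mathrm{lo}_Q$.
> 3. Find the largest of the scores $\mathsf T_Q(c)$ and $\mathsf T_Q(c+k)$ over open pairs. If it is of the first kind, set $\mathrm{lo}_Q\leftarrow c+1$. Otherwise set $\mathrm{hi}_Q\leftarrow c$.
>
> The row coordinates are refined in the same way.

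The relation $\prec$ is acyclic, and each round closes one of at most $2wm$ open pairs. The running time is therefore polynomial.

**Theorem 1 (Upper bounds).** *Assume (1). With suitable parameters:*

1. *If $\psi(\rho)<\kappa$, Algorithm 1 achieves $m^{\psi(\rho)+o(1)}$-localization.*
2. *If $\rho>2$, Algorithm 1 achieves $O(1)$-localization and almost exact recovery.*
3. *If $\rho>4$, Algorithm 1 followed by Algorithm 2 achieves exact recovery.*

**Lower bounds.** The next result applies to all procedures, efficient or not.

**Theorem 2 (Information-theoretic lower bounds).** *Assume (1).*

1. *If $\rho<2$, $\Delta=o(k)$ and $\Delta\le m^{\psi(\rho)-\epsilon}$ for a fixed $\epsilon>0$, then $\Delta$-localization fails completely.*
2. *If $\psi(\rho)>\kappa$, counting fails completely.*
3. *If $\rho<4$, the worst-case probability of exact recovery tends to zero for every estimator, even for blocks at distance at least $k$ from each other.*

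**Phase diagram.** Solving $\psi(\rho)=\kappa$ gives the counting threshold.

**Corollary 3.** *Assume (1) with $\kappa<1$, and let*
$$\rho^\star(\kappa)=\begin{cases}1-\kappa,&1/3\le\kappa<1,\\ 2(\sqrt{1+\kappa}-\sqrt\kappa)^2,&0<\kappa\le1/3.\end{cases}$$
*If $\rho>\rho^\star$, counting and $o(k)$-localization are possible in polynomial time. If $\rho<\rho^\star$, both fail completely.*

This is the boundary of [Ing, DJ] for detecting $k$ means of size $\lambda\sqrt k$ among $mk$ standard normals. For $\kappa<1$ there are thus four phases:

1. For $\rho<\rho^\star$, the blocks can be neither counted nor located.
2. For $\rho^\star<\rho<2$, they can be counted, and the optimal error is $m^{\psi(\rho)+o(1)}$.
3. For $2<\rho<4$, almost all of them, but not all, can be found exactly.
4. For $\rho>4$, all of them can be found exactly.

### 3.2 Weak signals

When $m$ is polynomially smaller than $k$, the counting threshold lies below the scale (1).

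**Upper bounds.** A *chain* is a sequence of blocks in which each shares a row with the next and lies to its left, with fewer than $k$ columns between them. Chains in the vertical direction are defined likewise. Let $\ell(\mathsf K)\le m$ be the largest number of blocks in a chain, with $\ell(\emptyset)=1$. Under the separation assumption of [DHB], $\ell(\mathsf K)=1$.

**Theorem 4.** *There is a universal constant $C$ such that the following holds. Let $k\ge100$ and $H=\lfloor C\log n/(\lambda^2k)\rfloor$. Algorithm 1 can be tuned so that, for every $\mathsf K\in\mathcal K_{\le m}$ with $\ell(\mathsf K)H\le k/100$, with probability at least $1-1/n$ it outputs exactly one point per block, within distance $\ell(\mathsf K)H$ of its corner.*

**Lower bounds.** The accumulation of errors along a chain cannot be avoided.

**Theorem 5.** *Let $m\to\infty$ and $\lambda^2k\le1$. Then $\Delta$-localization fails completely if*
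$$\Delta+1=o\Big(k\wedge\frac{m}{\lambda^2k\log^2n}\Big),$$
*and counting fails completely if $\lambda^2k^2\log^2n=o(m)$.*

Let $m,k\to\infty$. By Theorems 4 and 5, counting and $o(k)$-localization are possible if $\lambda^2k^2=\omega((m\wedge k)\log n)$, and fail completely if $\lambda^2k^2=o((m\wedge k)/\log^2n)$.

**Remark 1.** The support is much easier to estimate. If $\lambda g$ is a large multiple of $\sqrt{\log n}$, then with high probability the union of the bright cells differs from $\mathsf S$ only in cells cut by the boundary of a block. These contain $O(mkg)$ entries. So for $\log n\ll\lambda^2k^2\ll(m\wedge k)/\log^2n$, one can find the support up to $o(mk^2)$ entries but cannot, in the worst case, split it into its blocks.

## 4 Proofs

### 4.1 Geometry of the sweep

We give the arguments for the column coordinate. Every event below is understood to include its version for rows, which at most doubles its failure probability.

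Let $E_0$ be the event that all cells inside $\mathsf S$ are bright and no cell disjoint from $\mathsf S$ is bright. Then
$$\mathbb P(E_0^c)=O(n^2)\,e^{-\lambda^2g^2/8}.\tag{2}$$

Call $b\in g\mathbb Z$ *admissible* for a block $Q$ if $|b-y_Q|<7g$. There are at most 14 admissible values, and each satisfies
$$I_Q^-:=[y_Q+30g,\,y_Q+k-30g)\subset I_b\subset[y_Q+16g,\,y_Q+k-16g)=:I_Q^+.$$

Consider the blocks $Q'$ to the left of $Q$ that meet the rows $I_Q^+$. These are the blocks with $x_{Q'}\le x_Q-k$ and $|y_{Q'}-y_Q|<k-16g$. Fix one with the largest $x_{Q'}$ and call it the *parent* $\pi(Q)$. Let $s(Q)=x_Q-x_{\pi(Q)}-k\ge0$, with $s(Q)=\infty$ if there is no parent.

For $1\le d\le s(Q)$, the segment $\{x_Q-d\}\times I_Q^+$ is disjoint from $\mathsf S$, and we call the pair $(Q,x_Q-d)$ a *crack*. For $1\le d\le14g$, the $d$-th crack behind $Q$ is defined recursively by
$$\sigma(Q,d)=\begin{cases}(Q,x_Q-d),&d\le s(Q),\\ \sigma(\pi(Q),\,d-s(Q)),&d>s(Q).\end{cases}\tag{3}$$
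Its column strictly decreases with $d$. These objects depend on the packing but not on the noise.

**Lemma 1.** *Assume $E_0$. Suppose that the outputs so far are matched to distinct blocks, each of which meets the cell that produced the output and has its corner within $g$ of the output. If the sweep produces no further output, then every block is matched. Otherwise, the cell $(a,b)$ that produces the next output meets an unmatched block $Q$, and:*

1. *$|a-x_Q|<7g$ and $|b-y_Q|<7g$.*
2. *Every output used in Step 1 belongs to a block $Q'$ with $x_{Q'}+k\le x_Q$.*
3. *If $Q$ has a parent, it is already matched, and its output is used in Step 1.*

*Proof.* Every cell that meets a matched block has been erased. In particular, all bright cells visited earlier have been erased. Conversely, every erased cell is within distance $2g$ of a matched block.

An unmatched block $Q'$ contains a cell $(a',b')$ with $a'-x_{Q'}$ and $b'-y_{Q'}$ in $[2g,3g)$. This cell is bright and is farther than $2g$ from all other blocks. It is therefore neither erased nor previously visited. This proves the first assertion, and shows that the next cell satisfies
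$$a+b<x_{Q'}+y_{Q'}+6g\quad\text{for every unmatched }Q'.\tag{4}$$

The cell $(a,b)$ is bright and not erased, so it meets an unmatched block $Q$. Hence $a>x_Q-g$ and $b>y_Q-g$. Together with (4) for $Q'=Q$, this gives item 1.

A block $Q'$ used in Step 1 has $|y_{Q'}-y_Q|<(k-8g)+g+7g=k$, so disjointness forces $|x_{Q'}-x_Q|\ge k$. The condition $\hat x_{Q'}<a$ excludes $x_{Q'}\ge x_Q+k$. This gives item 2.

By (4), every unmatched $Q'$ has $x_{Q'}+y_{Q'}>x_Q+y_Q-8g$. The parent has $x_{\pi(Q)}+y_{\pi(Q)}<x_Q+y_Q-16g$, so it is matched. Finally, $\hat x_{\pi(Q)}\le x_Q-k+g<a$ and $|\hat y_{\pi(Q)}-b|<(k-16g)+8g$. This gives item 3. ∎

We match the new output to $Q$. To apply Lemma 1 inductively, it then suffices to show that the new output has error at most $g$.

### 4.2 Proof of Theorem 1

Take $g=\lfloor k/\log n\rfloor$, $h=1$ and $\tau=t\sqrt k$, where $t>0$ is chosen below. By (1) and (2), $\mathbb P(E_0)\to1$.

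A crack $(Q,c)$ is *loud* if $\mathsf T_b(c)\ge\tau$ for every $b$ admissible for $Q$. A pair $(Q,d)$ with $0\le d<14g$ is a *false alarm* if $\mathsf T_b(x_Q+d)\ge\tau$ for some admissible $b$. Neither notion depends on the choices made by the sweep.

A *ladder* of length $i$ is a sequence of false alarms $(Q_1,d_1),\dots,(Q_i,d_i)$ with two properties. First, each block either equals its predecessor or has a strictly larger column coordinate. Second, $1\le d_r-d_{r-1}\le w$ for all $r$, where $d_0=-1$. The *height* of the ladder is $d_i$, so the empty ladder has height $-1$.

For an integer $j\ge1$, define two events.

- $E_1$: for every $Q$ and every $w\le D\le14g$, some $\sigma(Q,d)$ with $D-w<d\le D$ is loud.
- $E_2$: there is no ladder of length $j$.

On $E_1$, let $d_Q\le w$ be the least $d$ for which $\sigma(Q,d)$ is loud.

**Lemma 2.** *If $jw\le g$, then on $E_0\cap E_1\cap E_2$ the sweep outputs exactly one point per block, and*
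$$x_Q-d_Q<\hat x_Q\le x_Q+(j-1)w.\tag{5}$$

*Proof.* We use induction over the outputs. Since (5) bounds the error by $g$, Lemma 1 applies at each step.

For the lower bound, suppose that $D:=x_Q-\hat x_Q\ge d_Q$. Since $\hat x_Q\ge a-7g$, we have $D<14g$. There is a loud crack $\sigma(Q,d)$ with $D-w<d\le D$: take $d=d_Q$ if $D<w$, and use $E_1$ otherwise.

If $d\le s(Q)$, then $x_Q-d$ is an alarm in $[\hat x_Q,\hat x_Q+w)$, so Step 2 would not have stopped. If $d>s(Q)$, then $d_{\pi(Q)}\le d-s(Q)$. Step 1 and the induction hypothesis give
$$\hat x_Q\ge\hat x_{\pi(Q)}+k>x_{\pi(Q)}+k+s(Q)-d=x_Q-d\ge x_Q-D.$$
Both cases are contradictory.

For the upper bound we prove an invariant. While $Q$ is processed, there is always a ladder of height at least $c-x_Q-1$ whose last block, if any, is $Q$ or has a smaller column coordinate.

After Step 1, the empty ladder works if $c\le x_Q$. Otherwise $c=\hat x_{Q'}+k$ with $x_{Q'}+k\le x_Q$. Then $c-x_Q\le\hat x_{Q'}-x_{Q'}$, and the final ladder of $Q'$ works.

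Now let Step 2 use an alarm $c'$, put $d=c'-x_Q$, and let $d_i$ be the current height. We need a ladder of height at least $d$. If $d\le d_i$, keep the current one. Otherwise $(Q,d)$ is a false alarm with $d\le c-x_Q+w-1\le d_i+w$, and we append it.

On $E_2$ the final ladder has length at most $j-1$. Its height is thus at most $(j-1)w-1$, which gives (5). ∎

Each pair is a false alarm with probability at most $p:=14e^{-t^2/2}$. Let $q$ be a lower bound on the probability that a crack is loud. The cracks behind a block lie in different columns, so their loudness events are independent. The false alarms in a ladder also involve disjoint sets of entries. The blocks of a ladder are determined by their multiset, and there are at most $w^j$ choices for the $d_r$. Hence
$$\mathbb P(E_1^c)\le2n^2(1-q)^w,\qquad \mathbb P(E_2^c)\le2\binom{m+j-1}{j}(wp)^j.\tag{6}$$

#### 4.2.1 Localization

Let $\theta=(\rho/2)\wedge\psi(\rho)$ and $t=(\sqrt\rho+\sqrt{2\theta})\sqrt{\log m}$.

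A crack is loud if the sum of $\lambda-\mathsf X$ over the rows $I_Q^-$ is at least $\tau$, and the sums over the sets $I_b\setminus I_Q^-$ are all nonnegative. The latter events, at most 14 in number, are independent of the former. Each has probability at least $1/2$ and is decreasing in $\mathsf X$. By Harris's inequality, decreasing events of independent variables are positively correlated. Since $|I_Q^-|=(1-o(1))k$, we may take
$$q=2^{-14}\,\bar\Phi\bigg(\frac{\tau-\lambda|I_Q^-|}{\sqrt{|I_Q^-|}}\bigg)=m^{-\theta+o(1)}.$$

Set $w=\lceil3q^{-1}\log n\rceil$ and $j=\lceil20mwp+\log n\rceil$. Then $\mathbb P(E_1^c)\le2/n$. Also $wp=m^{-\rho/2-\sqrt{2\rho\theta}+o(1)}\to0$, so for large $n$,
$$\mathbb P(E_2^c)\le2\big(e(1+m/j)wp\big)^j\le2(e/10)^j\le2/n.$$
Finally,
$$jw\le m^{\theta+o(1)}+m^{1+\theta-\rho/2-\sqrt{2\rho\theta}+o(1)}.$$
The first exponent is at most $\psi(\rho)$. For the second there are three cases.

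- If $\rho\le2/3$, then $\theta=\rho/2$ and the exponent is $1-\rho$.
- If $2/3\le\rho\le2$, then $\theta=\psi(\rho)$ and $\sqrt{2\rho\theta}=1-\rho/2$, so the exponent is $\psi(\rho)$.
- If $\rho>2$, then $\theta=0$ and the exponent is negative.

Thus $jw\le m^{\psi(\rho)+o(1)}$. This is at most $g$ for large $n$, because $\psi(\rho)<\kappa$. Lemma 2 proves item 1.

#### 4.2.2 Almost exact recovery

Let $\rho>2$, and take $t^2=\rho'\log m$ with $2<\rho'<\rho$. A union bound over the admissible $b$ shows that a crack fails to be loud with probability at most $m^{-\epsilon}$, for some fixed $\epsilon>0$.

Take $j=1$ and a constant $w>3/(\epsilon\gamma)$. Both bounds in (6) tend to zero, so with high probability $x_Q-d_Q<\hat x_Q\le x_Q$ for all $Q$. All errors are then below $w$, and $\hat x_Q=x_Q$ whenever $\sigma(Q,1)$ is loud. The expected number of blocks for which this crack is not loud is at most $m^{1-\epsilon}$. Markov's inequality proves item 2.

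#### 4.2.3 Exact recovery

Let $\rho>4$. Run the sweep of Section 4.2.2, and work on the event that it succeeds. Then $Q'\prec Q$ implies $x_{Q'}+k\le x_Q$, and every parent satisfies $\pi(Q)\prec Q$.

The inequalities $\mathrm{lo}_Q\le x_Q\le\mathrm{hi}_Q$ hold initially and are preserved by Step 1 of Algorithm 2. If Step 3 never violates them, the output is exact. Consider the first violation, and suppose it sets $\mathrm{hi}_Q\leftarrow c$ with $c=x_Q-d$ and $1\le d\le2w$.

We claim that the crack $(Q^*,c^*)=\sigma(Q,d)$ is an open pair at this moment. If $d\le s(Q)$, it is the pair $(Q,c)$ itself. Otherwise
$$\mathrm{lo}_{\pi(Q)}\le\mathrm{lo}_Q-k\le c-k=x_{\pi(Q)}-(d-s(Q))<\mathrm{hi}_{\pi(Q)}.$$
So $(\pi(Q),c-k)$ is open, and the claim follows by iterating (3).

The chosen score was the largest, so $\mathsf T_Q(c+k)\ge\mathsf T_{Q^*}(c^*)$. The left side is a sum over a segment inside $Q$, and the right side is a sum over a segment outside $\mathsf S$. Fix $Q$, $d$ and admissible values $b$ and $b^*$ for $Q$ and $Q^*$. With $k'=k-46g$,
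$$\mathsf T_{b^*}(c^*)-\mathsf T_b(c+k)\sim\mathcal N(\lambda k',2k').$$
The crack is determined by $(Q,d)$. A union bound therefore shows that such a violation has probability at most
$$14^2\cdot2wm\,e^{-\lambda^2k'/4}=m^{1-\rho/4+o(1)}\to0.$$
A first violation that raises $\mathrm{lo}_Q$ is handled by the mirror image of this argument, with parents and cracks on the right. This proves item 3. ∎

### 4.3 Proof of Theorem 2

#### 4.3.1 Hiding cracks in a row

The first lemma is a monotone version of the construction in [HM].

**Lemma 3.** *For integers $u,L\ge1$ there is a random sequence $1\le i_1\le\dots\le i_u\le L$ with the following property. Let $N$ be the number of indices at which two independent copies agree. If $\chi\ge0$ and $\zeta:=8\chi u\log_2^2(2u)/L<1$, then $\mathbb E(1+\chi)^N\le(1-\zeta)^{-1}$.*

*Proof.* Let $J=\lfloor\log_2u\rfloor+1$. To each dyadic interval $R=(a2^s,(a+1)2^s]$ with $0\le s<J$, attach an independent variable $V_R$, uniform on the real interval $(0,L/(uJ))$. Put
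$$W_j=\sum_RV_R\,|R\cap[j]|,\qquad i_j=\lceil W_j\rceil.$$
Each index lies in $J$ of the intervals, so $0<W_1\le\dots\le W_u\le L$.

Fix $0=j_0<j_1<\dots<j_r\le u$, and let $d_v=j_v-j_{v-1}$. Each interval $(j_{v-1},j_v]$ contains a dyadic interval $R_v$ of length at least $d_v/4$. Condition on all variables other than the $V_{R_v}$. The increments $W_{j_v}-W_{j_{v-1}}$ are then independent, and uniform on real intervals of length at least $d_vL/(4uJ)$.

Prescribing $i_{j_1},\dots,i_{j_r}$ confines each increment to an interval of length 2. This has probability at most $\prod_v8uJ/(Ld_v)$. Therefore
$$\mathbb E(1+\chi)^N=\sum_{A\subset[u]}\chi^{|A|}\,\mathbb P(\text{the copies agree on }A)\le\sum_{r\ge0}\bigg(\frac{8\chi uJ}{L}\sum_{d=1}^u\frac1d\bigg)^r.$$
Both $J$ and the harmonic sum are at most $\log_2(2u)$. ∎

**Lemma 4.** *Let $m\to\infty$, let $1\le U\le k$ and $1\le L=o(m)$ be integers, and let $t\in(0,\infty]$. Put $\mu=\lambda\sqrt k$ and $\chi=\max\{0,\,e^{\mu^2}\Phi(t-2\mu)-1\}$. Suppose that*
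$$U\,\bar\Phi(t-\mu)\to0,\qquad \chi U\log^2n/L\to0.\tag{7}$$
*Then $\Delta$-localization fails completely whenever $\Delta+1=o(U)$. If $U=k$, counting fails completely.*

*Proof.* Let $B=[(m-1)k+U]\times[k]\subset[n]^2$, and let $\mathbb P_0$ be the law of $\lambda\mathbb 1_B+\mathsf Z$. Given $1\le i_1\le\dots\le i_U\le m-2$, delete from $B$ the columns $i_jk+j$ for $j\in[U]$. What remains is the support of a row of $m-1$ blocks. Its $i$-th block has column coordinate
$$(i-1)k+1+|\{j:i_j<i\}|.$$

For $u\in[U]$, draw $i_1,\dots,i_u$ from Lemma 3. Draw the remaining $U-u$ indices independently from the same lemma, shifted by $m-2-L$. Let $\mathbb P_u$ be the resulting mixture law of $\mathsf X$. We claim that
$$\max_{u\in[U]}d_{\mathsf{TV}}(\mathbb P_u,\mathbb P_0)\to0.\tag{8}$$

Since $U\le k$, the columns $ik+j$ are distinct for distinct pairs $(i,j)$. Under $\mathbb P_0$, the variables
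$$Y_{ij}=k^{-1/2}\sum_{y\in[k]}(\lambda-\mathsf X_{ik+j,\,y})$$
are thus independent standard normals. The likelihood ratio $\Lambda=d\mathbb P_u/d\mathbb P_0$ is the average of $\prod_j\exp(\mu Y_{i_jj}-\mu^2/2)$ over the sequence $(i_j)$. Let $\tilde\Lambda\le\Lambda$ be obtained by multiplying each factor by $\mathbb 1\{Y_{i_jj}\le t\}$. By (7),
$$\mathbb E_0\tilde\Lambda=\Phi(t-\mu)^U\to1.$$

In $\mathbb E_0\tilde\Lambda^2$, a variable shared by the two sequences contributes $e^{\mu^2}\Phi(t-2\mu)\le1+\chi$. Every other variable contributes at most 1. Lemma 3, applied to both parts of the sequence, and (7) give $\mathbb E_0\tilde\Lambda^2\le1+o(1)$ uniformly in $u$. Hence
$$\mathbb E_0|\Lambda-1|\le\mathbb E_0(\Lambda-\tilde\Lambda)+\big(\mathbb E_0(\tilde\Lambda-1)^2\big)^{1/2}\to0,$$
which proves (8).

If $U=k$, then $B$ is the support of a packing in $\mathcal K_m$, while $\mathbb P_u$ is a mixture over $\mathcal K_{m-1}$. So counting fails completely.

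For localization, add the block with corner $(1,k+1)$ to every packing and to $B$. The packings now lie in $\mathcal K_m$, and (8) is unaffected. Under $\mathbb P_u$, the blocks with $L<i\le m-1-L$ have the deterministic corners $((i-1)k+1+u,\,1)$. Let $F_u$ be the number of these points within distance $\Delta$ of the estimator's list.

The points are distinct for distinct $(i,u)$ and lie in one row. Each listed point is therefore within $\Delta$ of at most $2\Delta+1$ of them, so $\sum_uF_u\le(2\Delta+1)m$. By (8),
$$\frac1U\sum_u\mathbb E_uF_u\le\frac1U\sum_u\mathbb E_0F_u+o(m)\le\frac{(2\Delta+1)m}{U}+o(m)=o(m).$$
There are only $2L+1=o(m)$ other blocks. The expected number of located corners is thus $o(m)$ on average over our packings, and hence for one of them. ∎

#### 4.3.2 Localization and counting

Let $\rho<2$ and $0<\theta<\psi(\rho)$. Take $U=k\wedge\lfloor m^\theta\rfloor$ and $L=\lceil m/\log m\rceil$. We verify (7).

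If $\rho\le2/3$, take $t=\infty$. Then $\chi U/L\le m^{\rho+\theta-1+o(1)}$, and $\rho+\theta<1$.

If $2/3<\rho<2$, take $t=\mu+\sqrt{2\theta\log m}$. The bound $\bar\Phi(z)\le z^{-1}e^{-z^2/2}$ gives $U\bar\Phi(t-\mu)\to0$. Since $2\theta<2/3<\rho$, we have $t<2\mu$ for large $n$. Hence $\chi\le\exp(\mu^2-(2\mu-t)^2/2)$, and
$$\chi U/L\le m^{\rho/2+\sqrt{2\rho\theta}-1+o(1)}.$$
The exponent is negative because $\theta<(2-\rho)^2/(8\rho)$.

Lemma 4 now gives item 1 on choosing $\theta>\psi(\rho)-\epsilon$. It gives item 2 on choosing $\theta>\kappa$, for then $U=k$.

#### 4.3.3 Exact recovery

For large $m$, the matrix contains at least $\lfloor m/3\rfloor^2\ge m$ disjoint squares of side $3k$. In each of $m$ such squares, place a block either at the corner of the square or one column to its right, independently and uniformly. The two choices differ in $2k$ entries.

The Bayes rule decides each square separately. It errs independently in each, with probability $\bar\Phi(\lambda\sqrt{2k}/2)=m^{-\rho/4+o(1)}$. Its success probability is $(1-m^{-\rho/4+o(1)})^m$, which tends to zero for $\rho<4$. ∎

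### 4.4 Proof of Theorem 4

Take $g=\lfloor k/100\rfloor$, $h=H+1$, $w=14g$ and $\tau=\lambda h(k-46g)/2$. The hypothesis gives $\ell(\mathsf K)H\le g$, and so $h\le2g$. Since $\lambda^2kh\ge C\log n$,
$$\lambda^2g^2\ge\frac{C\log n}{400},\qquad \lambda^2h(k-46g)\ge\frac{C\log n}{2}.$$

There are $O(n^2)$ cells and windows $[c,c+h)\times I_b$. For large $C$, three events thus hold together with probability at least $1-1/n$: the event $E_0$, that $\mathsf T_b(c)<\tau$ for all windows inside $\mathsf S$, and that $\mathsf T_b(c)\ge\tau$ for all windows disjoint from $\mathsf S$. We assume them and use induction over the outputs, with Lemma 1.

First, $\hat x_Q\le x_Q$. Indeed, Step 1 gives $c\le x_Q$ by induction. Every examined window that starts at or after column $x_Q$ lies inside $Q$, so it raises no alarm.

Next, if $s(Q)\ge h$, the window starting at $x_Q-h$ is disjoint from $\mathsf S$. Since $c>x_Q-14g$ throughout, Step 2 cannot stop at any $c\le x_Q-h$. Hence $x_Q-\hat x_Q\le H$. If instead $s(Q)\le H$, Step 1 gives
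$$x_Q-\hat x_Q\le x_{\pi(Q)}-\hat x_{\pi(Q)}+H.$$
Following parents until the first case occurs traces out a chain. Therefore $x_Q-\hat x_Q\le\ell(\mathsf K)H\le g$, which closes the induction. ∎

### 4.5 Proof of Theorem 5

Apply Lemma 4 with $t=\infty$, so that $\chi=e^{\lambda^2k}-1\le2\lambda^2k$. For localization, let
$$A=\frac1{\Delta+1}\Big(k\wedge\frac{m}{\lambda^2k\log^2n}\Big)\to\infty,$$
and take $U=\lceil(\Delta+1)A^{1/3}\rceil$ and $L=\lceil mA^{-1/3}\rceil$. Then $U\le k$ for large $n$, and $\chi U\log^2n/L\le4A^{-1/3}$.

For counting, let $A=m/(\lambda^2k^2\log^2n)\to\infty$, and take $U=k$ and $L=\lceil mA^{-1/2}\rceil$. Then $\chi U\log^2n/L\le2A^{-1/2}$. ∎

## 5 Conclusions and future work

When consecutive submatrices may touch, counting and locating them has a threshold of its own, which depends on their number and lies between detection and exact recovery. For $mk\le n$ and polynomially growing parameters, polynomial-time algorithms match the information-theoretic limits to the precision stated in Table 1.

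Several questions remain. For $m\le k$, our bounds on the counting threshold differ by a factor of $\log^3n$ in $\lambda^2$. A related logarithmic gap appears for path detection in [ACHZ]. Our lower bounds are minimax and use a long row of blocks, so they do not describe uniformly random placements. Finally, up to $(n/k)^2$ blocks fit in the matrix. In that denser regime, it would be interesting to know whether the sharp localization results hold with $m$ replaced by the maximal row length $n/k$.
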